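# A Near-Linear Number of Dual Simplex Pivots from the Shortest Path Tree for the Uncapacitated Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\min(cx : Ax=b,\ x\ge 0)$ be an uncapacitated minimum cost flow problem on a graph $G=(V,E)$. Suppose that it has an optimal solution and that every vertex has a directed path to the root. We show that the dual simplex algorithm, started at the tree of shortest paths to the root, can reach an optimal basis in at most $2|V|\log_2|V|$ pivots. It can also do so in at most $|E|-|V|+1$ pivots. The best earlier bound known to us is $O(|V|^2\log|V|)$. Our pivots are selected with the help of an optimal flow that is computed beforehand.

The same method shows that bounded dual network polyhedra have diameter $O(|V|\log|V|)$, and that the dual polyhedron of any connected network has diameter at most $2|E|$. We also prove that Orlin's first scaling rule can take $\Omega(|V|^4)$ pivots from the same starting tree. This disproves his 1984 conjecture.

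Key words: network flow, dual simplex algorithm, diameter, Hirsch bound, scaling.

## Introduction

Our subject is the uncapacitated minimum cost flow problem

$$\begin{aligned}&\text{Minimize}\quad cx\\ &\text{Subject to } Ax=b\\ &\qquad\qquad\ \ x\ge 0\end{aligned}\tag{1}$$

on a directed graph $G=(V,E)$ with $V=\{0,1,\dots,n\}$. Vertex 0 is the root. For $v\ne0$, the entry $(Ax)_v$ is the flow out of $v$ minus the flow into $v$. The vectors $b$ and $c$ are real. The dual problem is to maximize $-b\pi$ over the polyhedron

$$D=\{\pi:\ \pi_0=0,\ \ \pi_v-\pi_u\le c_{uv}\text{ for all }(u,v)\in E\}.$$

Suppose that (1) has an optimal solution and that every vertex has a directed path to the root. A tree $T^0$ of shortest paths to the root is then a dual feasible basis that does not depend on $b$. It is the basis from which Orlin (1984) starts. We ask how many dual simplex pivots are needed to go from $T^0$ to an optimal basis.

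We give two algorithms. The first makes at most $|E|-n$ pivots, which is the Hirsch bound. The second, our main result, makes at most

$$2n\log_2(n+1)$$

pivots, however many edges there are. Since $n$ pivots are sometimes necessary, this is optimal up to the logarithmic factor. With an artificial starting basis, an $O(n\log n)$ bound holds for every problem (1) that has an optimal solution, including the transportation and assignment problems.

Both algorithms begin by solving (1), and they build the pivot sequence backward from the optimum. They therefore bound the number of pivots that the dual simplex algorithm needs. They are not faster methods for computing a flow.

The construction also bounds the diameter of $D$. If $D$ is bounded, its diameter is at most $4n\log_2(n+1)$, although it may have $n(n+1)$ facets. For any connected $G$ the diameter is at most $2|E|$.

Finally, we show that Orlin's scaling rules can be very far from these bounds. On one family of networks, his first rule takes $\Omega(|V|^4)$ pivots, and every rule that solves his scaled problems in order takes $\Omega(|V|^3)$.

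## 1. Background

Edmonds and Karp (1972) solved (1) in polynomial time by revealing $b$ one bit at a time. Orlin (1984) carried out this process by dual simplex pivots, and so obtained the first polynomial simplex algorithms for (1). His two rules take $O(|V|^4\log|V|)$ and $O(|V|^3\log|V|)$ pivots. His paper leads to three questions.

The first is how many dual pivots are really required. Orlin, Plotkin and Tardos (1993) refined the scaling approach to $O(|V|^2\log|V|)$ pivots for (1), and $O(|E|^2\log|V|)$ pivots with capacities. Armstrong and Jin (1997) improved the running time in the capacitated case. For the assignment problem, the signature method of Balinski (1985) takes $O(|V|^2)$ pivots. None of these rules needs the optimum in advance, and none of the bounds is below $|V|^2$. From an arbitrary basis no smaller bound is possible, because dual transportation polyhedra can have diameter of order $|V|^2$ (Balinski (1984)). Our main theorem shows that this obstacle disappears at the usual starting basis.

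The second question is whether dual network polyhedra are especially well suited to the simplex algorithm, as Orlin suggests on the evidence of Balinski's work. Balinski (1984) proved the Hirsch bound for complete bipartite graphs. For general graphs, Borgwardt, Finhold and Hemmecke (2016) bounded the diameter of $D$ by $\min(n|E|,\ |V|^3/6)$. The bound of Dadush and Hähnle (2016) for all totally unimodular systems is $O(n^3\log n)$. Much more is known on the primal side. There Brightwell, van den Heuvel and Stougie (2006) proved a linear bound for transportation polytopes, and Borgwardt, De Loera and Finhold (2018) proved the Hirsch bound for all network flow polytopes.

The third question is posed explicitly. After his Theorem 2, Orlin asks whether the bound for his first rule is attained, and conjectures that the rule takes only $O(|V|^3\log|V|)$ pivots.

Several of our tools are borrowed. Green vertices come from Orlin's Lemma 7, with the orientation reversed. Our choice of optimal tree is the strong feasibility of Cunningham (1976) and of Barr, Glover and Klingman (1977). Steering dual pivots by vertex degrees goes back to Balinski (1985), and continuing with the smaller of two pieces is a standard device in algorithm design. Using a known optimum to construct a short path is common in work on diameters; see Natura (2026) for a recent example with circuit steps. What we add is the reversal criterion of Lemma 3 and the degree rule of Algorithm 2.

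Section 2 explains when the dual simplex algorithm may be run backward. Sections 3 and 4 present the two algorithms. Section 5 treats running time, artificial starts and capacities. Section 6 bounds the diameter, and Section 7 gives the lower bounds for scaling.

## 2. Running the Dual Simplex Algorithm Backward

### Notation and Definitions

An edge $(u,v)$ has tail $u$ and head $v$. A *circuit* may use edges in either direction, and an edge used backward contributes the negative of its cost. For $B\subseteq V-\{0\}$ we write $b(B)=\sum_{v\in B}b_v$.

By a *tree* we mean a spanning tree rooted at 0. A tree edge is *upward* if it points toward the root, and *downward* otherwise. For an edge $e$ of a tree $T$, let $B(T,e)$ be the set of vertices below $e$. The basic flow on $e$ is $b(B(T,e))$ if $e$ is upward, and $-b(B(T,e))$ if $e$ is downward.

The *reduced cost* of $(u,v)$ is $c_{uv}+\pi_u-\pi_v$, and an edge of reduced cost zero is *tight*. A tree $T$ determines the potentials $\pi^T$, with $\pi^T_0=0$, that make its edges tight. It is *dual feasible* if $\pi^T\in D$. It is *optimal* if, in addition, its basic flow is nonnegative.

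A *dual simplex pivot* removes from a dual feasible tree an edge $e$ of negative flow. In this paper $e$ is always upward. The entering edge is then an edge of least reduced cost among those directed into $B(T,e)$.

A vertex is *green* in $T$ if its tree path to the root consists of upward edges. The root is green.

We use the following assumptions through Proposition 1.

A1. Every vertex has a directed path to the root.

A2. Problem (1) has an optimal solution.

A3. No circuit has cost zero.

A dual feasible tree in which every vertex is green is a tree of shortest paths to the root. Under A3 there is exactly one such tree $T^0$, and there are no ties for the entering edge.

For the pivot bounds, A3 only serves to break ties. If it fails, take any shortest path tree $T^0$, and add $\delta^i$ to the cost of the $i$-th edge outside $T^0$. For small $\delta>0$, A3 holds and $T^0$ remains a shortest path tree. Moreover, each tree that is dual feasible for the new costs is dual feasible for the old ones. Hence every dual simplex pivot for the new costs is one for the old costs as well.

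### Lowering Pivots

Let $T$ be dual feasible, let $a$ be a downward edge of $T$, and let $B=B(T,a)$. Let $e$ be an edge of least reduced cost among those directed out of $B$. Such an edge exists by A1. We call the passage from $T$ to $T'=T-a+e$ the *lowering pivot at $a$*, and we call $B$ its *moving set*.

LEMMA 1. A lowering pivot has the following properties.

(i) $T'$ is dual feasible, $e$ is upward in $T'$, and $B(T',e)=B$.

(ii) No vertex of $B$ is green in $T$. A vertex that is green in $T$ keeps its path to the root and gains no outgoing tree edge.

(iii) If $b(B)<0$, then $T$ is obtained from $T'$ by a dual simplex pivot.

PROOF. Let $\theta\ge0$ be the reduced cost of $e$, and subtract $\theta$ from the potentials on $B$. The reduced costs of edges out of $B$ fall by $\theta$, those of edges into $B$ rise by $\theta$, and the others do not change. The new potentials lie in $D$ and make $T'$ tight. Since $e$ is the only edge of $T'$ joining $B$ to the rest, and its tail is in $B$, we have (i).

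The path in $T$ from a vertex of $B$ to the root contains the downward edge $a$, so no such vertex is green. The paths from vertices outside $B$ are unchanged, and the only added edge has its tail in $B$. This gives (ii).

The flow on $e$ in $T'$ is $b(B)$, so $e$ may be pivoted out when $b(B)<0$. In $T'$ every edge into $B$ has reduced cost at least $\theta$, and $a$ has reduced cost exactly $\theta$. This gives (iii). □

We must therefore arrange that every moving set has negative total supply. The first step is to choose the right optimal tree.

LEMMA 2. There is an optimal tree $T^*$ in which every downward edge has positive flow.

PROOF. Take a basic optimal flow $x$ and optimal potentials $\pi$. The edges of positive flow form a forest $F$ of tight edges. Contract each component of $F$. Using the reduced costs as lengths, find a tree $S$ of shortest paths to the component of the root.

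Subtract from each $\pi_v$ the distance from the component of $v$ to that of the root. The resulting potentials lie in $D$ and make $T^*=F\cup S$ tight. The basic flow of $T^*$ is $x$, and every edge of $S$ is upward. □

We fix such a tree $T^*$. A sequence of lowering pivots starting at $T^*$ is *admissible* if an edge of $T^*$ is removed only when its tail is green. No restriction is placed on the removal of other edges.

LEMMA 3. Every moving set $B$ of an admissible sequence satisfies $b(B)<0$. Consequently, the sequence read backward is a sequence of dual simplex pivots that ends at $T^*$.

PROOF. Let $T$ be the current tree and let $B=B(T,a)$. We claim that no edge of $T^*$ is directed out of $B$.

Let $(p,q)$ be an edge of $T^*$ with $p\in B$. By Lemma 1(ii), $p$ is not green and has never been green. By admissibility, $(p,q)$ has never been removed, so it belongs to $T$. The only edge of $T$ with exactly one end in $B$ is $a$, whose tail is outside $B$. Thus $q\in B$, as claimed.

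Now increase every $b_v$ by a small $\varepsilon>0$, and let $y$ be the basic flow of $T^*$ for the new supplies. The flows on upward edges increase. Those on downward edges stay positive, by Lemma 2. Hence $y\ge0$. By the claim, $y$ sends nothing out of $B$, and therefore

$$b(B)+\varepsilon|B|\le 0 .$$

So $b(B)<0$, and Lemma 1(iii) applies to every pivot. □

## 3. A Dual Simplex Algorithm That Meets the Hirsch Bound

The simplest admissible rule removes only edges with green tails. If a tree has a vertex that is not green, then the first downward edge on the path from the root to that vertex is such an edge.

ALGORITHM 1.

```
Begin
    find T* as in Lemma 2, and let T = T*;
    while some vertex of T is not green do
        make the lowering pivot at a downward edge whose tail is green;
    starting from T, perform the recorded pivots in reverse order;
end.
```

THEOREM 1. Under A1–A3, Algorithm 1 goes from $T^0$ to an optimal tree in at most $|E|-n$ dual simplex pivots.

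PROOF. A removed edge has a green tail, so by Lemma 1(ii) it never returns. Hence the loop ends. At that point every vertex is green, and the tree is $T^0$. The removed edges are distinct, and none of them is among the $n$ edges of $T^0$. The sequence is admissible, so Lemma 3 completes the proof. □

The bound can be attained. Join every vertex $v\ne0$ to the root by edges $(v,0)$ and $(0,v)$ of cost 1, and let $b_v=-1$. Then $T^0$ and the only optimal tree are disjoint, so $n=|E|-n$ pivots are necessary.

## 4. A Second Algorithm, with a Near-Linear Number of Pivots

In Algorithm 1, a vertex may collect many outgoing edges before it turns green, and all but one of them must later be removed. We now prevent this.

Call a tree edge *new* if it does not belong to $T^*$. Whenever a vertex becomes the tail of three new edges, we remove one of them at once. Lemma 3 permits this. The removal may overload another vertex, but we can choose it so that the moving set is at least halved.

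ALGORITHM 2.

```
Begin
    find T* as in Lemma 2, and let T = T*;
    while some vertex of T is not green do
    begin
        make the lowering pivot at a downward edge whose tail is green;
        let u be the tail of the entering edge;
        while u is the tail of three new edges of T do
        begin
            of the two downward new edges with tail u,
              let a be one for which |B(T,a)| is smaller;
            make the lowering pivot at a;
            let u be the tail of the entering edge;
        end
    end
    starting from T, perform the recorded pivots in reverse order;
end.
```

We call one execution of the body of the outer loop a *round*.

LEMMA 4. The inner loop is well defined, and the following statements hold.

(i) Between rounds, every vertex is the tail of at most two new edges.

(ii) Each round has at most $\log_2(n+1)$ pivots.

PROOF. At the start there are no new edges. Suppose that (i) holds when a round begins. We claim that after each pivot of the round, the tail $u$ of the entering edge is the tail of at most three new edges, and every other vertex is the tail of at most two. This is true after the first pivot, because only $u$ gains an outgoing edge.

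Suppose that it is true after a pivot with moving set $B$, and that $u$ is the tail of three new edges. Then the entering edge is one of the three. By Lemma 1(i), this edge joins $u$ to its parent, and the subtree of $u$ is $B$. The other two edges therefore lead from $u$ to children of $u$, so they are downward. Their subtrees are disjoint subsets of $B-\{u\}$. The smaller one, $B'$, satisfies

$$|B|\ge 2|B'|+1. \tag{2}$$

The next pivot has moving set $B'$. It leaves $u$ with two new edges and gives one outgoing edge to a vertex of $B'$. This proves the claim.

By (2), the first moving set of a round with $t$ pivots has at least $2^t-1$ vertices. It has at most $n$, which proves (ii). The round stops when $u$ is the tail of at most two new edges, which proves (i). □

LEMMA 5. There are at most $2n$ rounds.

PROOF. Charge each round to the tail of the first edge that it removes. This vertex is green when the round begins. Let $d(v)$ be the number of edges of $T^*$ with tail $v$.

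Take $v\ne0$, and consider the first moment between rounds at which $v$ is green. By Lemma 4(i), $v$ is then the tail of at most $d(v)+2$ tree edges. By Lemma 1(ii), it never gains another one, and it never loses the edge to its parent. So at most $d(v)+1$ rounds are charged to $v$.

The root is always green, so at most $d(0)$ rounds are charged to it. Since $\sum_v d(v)=n$, the total is at most $2n$. □

THEOREM 2. Under A1–A3, Algorithm 2 goes from $T^0$ to an optimal tree in at most $2n\log_2(n+1)$ dual simplex pivots.

PROOF. The bound on the number of lowering pivots follows from Lemmas 4 and 5. At the end every vertex is green, so the tree is $T^0$. The first pivot of a round removes an edge with a green tail, and the other pivots remove edges outside $T^*$. The sequence is therefore admissible, and Lemma 3 applies. □

## 5. A Computational Analysis of Algorithm 2

PROPOSITION 1. Under A1–A3, Algorithm 2 can be carried out in $O(|V|\log|V|\,(|E|+|V|\log|V|))$ arithmetic steps.

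PROOF. The algorithm of Orlin (1993) finds an optimal flow and optimal potentials for (1) within this bound. By A3 the optimal flow is unique, and hence basic. Lemma 2 needs one more shortest path computation with nonnegative lengths. Each of the $O(|V|\log|V|)$ pivots takes $O(|E|)$ steps. □

### Artificial Starts and Capacities

Assumption A1 can be met by adding artificial edges. Define $b_0=-\sum_{v\ne0}b_v$. Add a new root $\rho$, and add an edge $(v,\rho)$ for each $v\in V$. The supplies sum to zero and no edge leaves $\rho$. Hence every feasible flow is zero on the artificial edges, whatever their costs. In the two corollaries below, ties are broken as in Section 2.

COROLLARY 1. Suppose that (1) has an optimal solution, and let $\bar\pi$ be any point of $D$. Give $(v,\rho)$ the cost $-\bar\pi_v$. From the basis of artificial edges, the enlarged problem can be solved in at most

$$\min\bigl(|E|,\ 2|V|\log_2(|V|+1)\bigr)$$

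dual simplex pivots.

PROOF. The artificial basis has potentials $\bar\pi$ on $V$, and all its edges are upward. So it is a tree of shortest paths to $\rho$. Apply Theorems 1 and 2 with $|V|$ non-root vertices and $|E|+|V|$ edges. □

Now suppose that each edge $e=(i,j)$ has a finite capacity $u_e$. The standard reduction replaces $e$ by a vertex of supply $u_e$, with an edge to $j$ of cost $c_e$ and an edge to $i$ of cost 0. It also decreases $b_i$ by $u_e$. We add artificial edges $(v,\rho)$ for the original vertices only.

COROLLARY 2. If the capacitated problem is feasible, then the problem just described can be solved from its shortest path tree in at most $|E|$ dual simplex pivots.

PROOF. It satisfies A1 and A2, and it has $2|E|+|V|$ edges and $|E|+|V|$ non-root vertices. Apply Theorem 1. □

## 6. The Diameter of the Dual Polyhedron

In this section we assume only that $G$ is connected as an undirected graph and that $D$ is nonempty. The vertices of $D$ are then the points $\pi^T$ with $T$ dual feasible. Two dual feasible trees that differ in one edge give equal or adjacent vertices of $D$.

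Bounded polyhedra of this form are called polytropes. Those with integer costs are the alcoved polytopes of Lam and Postnikov (2007).

THEOREM 3. If A1 holds, and in particular if $D$ is bounded, then the diameter of $D$ is at most

$$2\min\bigl(|E|-n,\ 2n\log_2(n+1)\bigr).$$

PROOF. The counts of lowering pivots in Sections 3 and 4 use neither A3 nor the optimality of $T^*$. We may therefore run the lowering loop of either algorithm with any dual feasible tree in place of $T^*$. It ends with every vertex green, so that $-\pi_v$ is the distance from $v$ to the root. This point does not depend on the starting tree. Any two vertices of $D$ can be joined through it.

If A1 fails, then no edge leaves the set of vertices that cannot reach the root. The potentials on that set can be lowered without limit, so $D$ is unbounded. □

By Balinski's examples, the $O(n\log n)$ bound fails without A1. A bound linear in $|E|$ survives.

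THEOREM 4. For every connected $G$ with $D\neq\emptyset$, the diameter of $D$ is at most $2|E|$.

PROOF. Let $R_0=\{0\}$. For odd $i$, let $R_i$ consist of the vertices that have a directed path to $R_{i-1}$. For even $i>0$, let it consist of those that have a directed path from $R_{i-1}$. These sets increase to $V$.

Start at any dual feasible tree and proceed in stages. When stage $i$ begins, the tree contains a spanning tree of $R_{i-1}$. We keep this part fixed and treat it as the root.

Let $i$ be odd. While some $v\in R_i$ is not green, make the lowering pivot at the first downward edge on the path from $R_{i-1}$ to $v$. An entering edge exists because $v$ has a directed path to $R_{i-1}$. When the stage ends, each vertex of $R_i$ has a directed tree path to $R_{i-1}$, and this path lies in $R_i$. The potential of such a vertex is thus the least one compatible with the potentials on $R_{i-1}$. For even $i$ we do the same with all directions reversed, raising potentials instead of lowering them.

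By induction, the final potentials do not depend on the starting tree. It remains to show that no edge is removed twice.

Suppose that $(p,q)$ is removed in an odd stage $i$. Then $p$ is green, so the edge does not return during that stage. Also $p\in R_i$, and hence $q\in R_{i+1}$. Stage $i+1$ removes only edges whose tails lie outside $R_i$. Later stages remove no edge with both ends in $R_{i+1}$. So $(p,q)$ is not removed again. Even stages are symmetric.

Thus every vertex of $D$ is within $|E|$ steps of one fixed vertex. □

## 7. A Lower Bound for the Scaling Rules

### Orlin's First Rule

Let $G$ be strongly connected, let A2 and A3 hold, and let $-1<b_v\le1$ for all $v\neq 0$. Up to a shift of the index, Orlin's right hand sides are as follows. First, $b(0)=\lceil b\rceil$. Next, let $\ell=(s-1)n+r$ with $s\ge1$ and $1\le r\le n$. Then $b(\ell)$ is obtained by rounding $b_1,\dots,b_r$ up to multiples of $2^{-s}$, and the other components up to multiples of $2^{-s+1}$.

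The rule starts at $T^0$. If the current tree is not optimal, let $\ell$ be the last index for which its basic flow is nonnegative. The vector $b(\ell+1)$ differs from $b(\ell)$ at one vertex $r$. The leaving edge is the first edge, on the path from 0 to $r$, that is upward and has flow zero for $b(\ell)$.

We use two facts from Orlin (1984, Lemma 3 and Theorem 2). The indices for which a given tree has nonnegative flow form an interval. Also, a pivot does not change the flow for $b(\ell)$.

### The Networks

Fix $k\ge2$. Let $N=4k$ and $M=N+1$. Choose an integer $h$ with $2^h>N$, and put $\Delta_j=2^{-hj}$. Let $\sigma_1,\dots,\sigma_N$ repeat the pattern $+1,-1,-1,+1$.

The network has a *switch* $H$, which is expensive to reverse, and an outer part that reverses it often.

The vertices of the switch are $q_0,\dots,q_k$ and $w_1,\dots,w_k$, all of supply zero. Its terminals are $L=q_0$ and $R=q_k$. Its edges, called *inner*, have the following nominal costs.

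| Inner edge | Cost |
|---|---|
| $(q_{j-1},q_j)$ and $(q_j,q_{j-1})$ | $1$ |
| $(w_i,q_j)$, for all $i$ and $j$ | $0$ |
| $(q_0,w_i)$ | $k+3$ |

The outer part has sources $p_1,\dots,p_N,d_1,\dots,d_N$, numbered $1,\dots,2N$ in this order, each of supply $\Delta_k$. It has a hub $Z$ of supply zero. For each $j=1,\dots,k$ it has three sinks $\alpha_j,\beta_j,\gamma_j$, each of supply $-N\Delta_j$.

| Outer edge | Cost |
|---|---|
| $(p_i,Z)$ | $0$ |
| $(p_i,L)$ if $\sigma_i=+1$, otherwise $(p_i,R)$ | $i$ |
| $(d_i,R)$ if $\sigma_i=+1$, otherwise $(d_i,L)$ | $0$ |
| $(L,\alpha_j),\ (R,\beta_j),\ (Z,\gamma_j)$ | $0$ |
| $(0,\alpha_j),\ (0,\beta_j)$ | $(2j+1)M$ |
| $(0,\gamma_j)$ | $2jM$ |
| $(\alpha_j,0),\ (\beta_j,0),\ (\gamma_j,0)$ | $0$ |
| $(0,p_i),\ (0,d_i)$ | $(2k+2)M$ |

The network is strongly connected and has $13k+3$ vertices.

We obtain the actual costs in two steps. First add small, positive, generic amounts to the outer costs. Then there is an $\eta>0$ such that every path of outer edges between $L$ and $R$, directed or not, has cost at least $\eta$ in absolute value. Next add positive generic amounts below $1/(10k)$ to the inner costs, and multiply these costs by an $\varepsilon$ with $0<2k\varepsilon<\eta$.

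Generic choices give A3. We take the outer perturbations and $\varepsilon$ so small that every dual feasible tree is also dual feasible for the *limit costs*. These are the nominal costs on outer edges and zero on inner edges.

LEMMA 6. Let $1\le j\le k$ and $1\le t\le N$, and let $b(\ell)$ be the right hand side with $s=hj$ and $r=N+t$. In an optimal tree for $b(\ell)$, the net flow through $H$ from $L$ to $R$ is $(\sigma_1+\dots+\sigma_t)\Delta_j$.

PROOF. Write $\Delta=\Delta_j$. In $b(\ell)$, all the $p_i$ have supply $\Delta$, and so do $d_1,\dots,d_t$. The other $d_i$ have supply $2\Delta$. The sinks of index at most $j$ have their exact supplies, because $N$ is even. The later sinks have supply zero, because $N\Delta_{j+1}<\Delta$.

Let $P=2jM+t+\tfrac12$, so that $2jM<P<(2j+1)M$. Give potential $P$ to the vertices of $H$ and to the $d_i$, and set

$$\pi(Z)=2jM,\qquad \pi(p_i)=\max(2jM,\ P-i),$$
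$$\pi(\alpha_i)=\pi(\beta_i)=\min((2i+1)M,\ P),\qquad \pi(\gamma_i)=\min(2iM,\ 2jM).$$

These potentials are feasible for the limit costs. The tight edges are exactly the following:

- the inner edges, and the edges out of the $d_i$;
- the edge from $p_i$ to $H$ for $i\le t$, and $(p_i,Z)$ for $i>t$;
- $(L,\alpha_i)$, $(R,\beta_i)$ and $(Z,\gamma_i)$ for $i\ge j$;
- $(0,\alpha_i)$ and $(0,\beta_i)$ for $i<j$, and $(0,\gamma_i)$ for $i\le j$.

There is a feasible flow on these edges. The switch receives $t\Delta+(2N-t)\Delta=2N\Delta$ and serves $\alpha_j$ and $\beta_j$. The hub sends $(N-t)\Delta$ to $\gamma_j$. The root serves the remaining demand. It follows that every flow that is optimal for the limit costs uses only tight edges.

Among $\sigma_1,\dots,\sigma_t$, let $t^+$ be positive and $t^-$ negative. In a flow on tight edges, $L$ receives $t^+\Delta$ from the $p_i$ and $(N-t^-)\Delta$ from the $d_i$. It sends $N\Delta$ to $\alpha_j$ and nothing to the other sinks. The remainder $(t^+-t^-)\Delta$ passes through $H$. □

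Call a tree *left* if its inner edges are the $(q_j,q_{j-1})$ and the $(w_i,q_0)$. Call it *right* if they are the $(q_{j-1},q_j)$ and the $(w_i,q_k)$.

LEMMA 7. The tree $T^0$ is left or right. Suppose that Orlin's first rule holds a left or right tree. Then one of the following occurs.

(i) The next pivot leaves the inner edges unchanged.

(ii) The next $k(k+1)$ pivots are all made at the same index $\ell$, and they produce a tree of the opposite kind.

PROOF. In any dual feasible tree, the inner edges form a spanning tree of $H$. Otherwise, since only $L$ and $R$ meet outer edges, the tree path from $L$ to $R$ would consist of outer edges. This would give $|\pi(L)-\pi(R)|\ge\eta$, whereas the edges between consecutive $q_j$ force $|\pi(L)-\pi(R)|\le2k\varepsilon$. It follows that an inner edge enters in a pivot if and only if an inner edge leaves.

In $T^0$ every non-root vertex has exactly one outgoing edge. So the inner edges of $T^0$ form a tree of shortest paths in $H$ to $L$ or to $R$. Hence $T^0$ is left or right.

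Now suppose that the tree is left and that the rule selects an inner edge. The vertex $r$ is not in $H$, since the supplies in $H$ never change. The selected edge is upward, so the path from 0 to $r$ crosses $H$ from $L$ to $R$. All edges $(q_j,q_{j-1})$ carry the same flow for $b(\ell)$. Therefore all inner flows are zero.

As long as an upward inner edge remains on the path to $r$, the index $\ell$ does not advance. The parts of the path outside $H$ do not change, and the rule selects the first upward inner edge. We follow these pivots using nominal reduced costs, in units of $\varepsilon$. These are integers, and the perturbations alter each of them by less than $\tfrac12$.

Suppose that the first $j-1$ edges of the chain $q_0,\dots,q_k$ have been reversed, and that every $w_i$ is attached to $q_{j-1}$. This is the case for $j=1$. The rule removes $(q_j,q_{j-1})$. The edges $(w_i,q_j)$ have reduced cost 1, and the other inner candidates have reduced cost at least 2. So some $(w_i,q_j)$ enters.

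The path now runs through $q_{j-1},w_i,q_j$, and the rule removes $(w_i,q_{j-1})$. If some $w_{i'}$ is still attached to $q_{j-1}$ alone, then $(w_{i'},q_j)$ has reduced cost 0. Every inner candidate not of this form has reduced cost at least 1. So an edge of this form enters, and the step repeats.

When no such $w_{i'}$ remains, the inner candidates are $(q_{j-1},q_j)$, of reduced cost 1, and the edges $(q_0,w_i)$, of reduced cost at least 4. So $(q_{j-1},q_j)$ enters.

After these $k+1$ pivots, the supposition holds with $j+1$ in place of $j$. After $k(k+1)$ pivots the tree is right. The passage from right to left is the mirror image, except that the edges $(q_0,w_i)$ are never candidates. □

THEOREM 5. On the above network with $13k+3$ vertices, Orlin's first rule, started at $T^0$, makes at least $2k^4$ pivots. Any pivot sequence that passes through optimal trees for $b(0),b(1),b(2),\dots$ in this order has at least $k(2k^2-1)$ pivots.

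PROOF. Take the indices of Lemma 6 with $t$ odd, in increasing order. There are $2k^2$ of them, and the net flows through $H$ at these indices alternate in sign.

For each such index $\ell$, consider the first tree held by Orlin's rule whose last feasible index is at least $\ell$. This tree is also feasible for some index at most $\ell$. By the interval property, it is optimal for $b(\ell)$. It does not lie in the middle of a reversal, because the last feasible index does not advance there. By Lemma 7 it is left or right, and the sign of the flow determines which.

The rule therefore performs at least $2k^2-1$ reversals. The number of pivots is at least $k(k+1)(2k^2-1)\ge2k^4$.

For the second statement, an optimal tree sends the flow through $H$ along tight edges, and hence along the unique shortest path of $H$ between the terminals. So at the chosen indices the tree alternately contains all $k$ edges $(q_{j-1},q_j)$ and all $k$ edges $(q_j,q_{j-1})$. Each alternation requires at least $k$ pivots. □

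Orlin's conjecture is therefore false. His second rule is covered by the second statement of Theorem 5, so both of his pivot bounds are tight up to a factor of $\log|V|$. On the same networks, Theorem 2 reaches an optimum from $T^0$ in $O(|V|\log|V|)$ pivots.

Two questions remain open. We do not know whether the logarithm in Theorem 2 is necessary. We also do not know whether a near-linear number of pivots can be achieved by a rule that does not first compute an optimal flow.
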